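# A Short Proof of V'yugin's Lower Bound on Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

V'yugin proved that a probabilistic algorithm can generate, with probability close to one, a binary sequence on which every weakly computable randomized forecasting system with level of discreteness $\Delta$ has calibration error at least $0.25\Delta$. We give a short self-contained proof of this theorem. The sequence is generated by a memoryless variant of the "fireworks" algorithm, and the error bound follows from a single identity.

*Key words:* Calibration, Randomized prediction, Randomized rounding, Probabilistic algorithm, Fireworks argument

## 1 Introduction

Probability forecasts are calibrated, in the sense of Dawid [4], if they agree with the observed frequencies: among the days when the forecast of rain is near $0.3$, about 30% should be rainy. Oakes [10] observed that a deterministic forecaster fails this test if the outcome is always the one he considers less likely. Foster and Vohra [6] proved that randomization overcomes this obstacle. Kakade and Foster [7] achieved error at most $\Delta$ by randomly rounding a deterministic forecast to a grid of step $\Delta$.

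V'yugin [12, Theorem 2] proved the lower bound $0.25\Delta$ in a uniform form: one sequence defeats all weakly computable forecasting systems, and a probabilistic algorithm generates such a sequence with probability at least $1-\epsilon$. The difficulty is that the algorithm must run a forecaster's program in order to contradict it, and it cannot tell which programs halt. V'yugin handles this by a priority construction of a network flow on the binary tree, which gives a semimeasure and then an algorithm.

We prove the same theorem by writing the algorithm down directly. A program is asked a new question only after it has answered the previous one, and a biased coin decides whether we wait for the answer. Thus each program has at most one opportunity to make us wait forever, while a total program has infinitely many opportunities to extend the output.

This idea comes from the *fireworks argument*, which goes back to Kurtz [9] and Kautz [8]. It takes its name from the exposition of Rumyantsev and Shen [11], who credit their proof to Gács. Bienvenu and Patey [2] note its similarity to V'yugin's earlier constructions. The statement of our Lemma 2 is known: it says that a weakly 1-generic sequence can be generated with high probability [8,9], and it is phrased with extension functions as in [5]. Belot [1] used long blocks of Oakes' outcomes to show that a deterministic forecaster is miscalibrated on a comeager set.

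The shortest route to the theorem that we can assemble from the literature combines V'yugin's estimates with the fireworks proof in [2, Section 1.4] or [3, Section 3.1]. In that proof each requirement draws a random cap, counts its refuted guesses, acts when the cap is reached, and then retires. The failure probability is bounded by fixing all other caps, comparing the runs for different values of the remaining cap, and applying Fubini's theorem. Here each program has a coin of constant bias and never retires. This removes the caps, the counters and the comparison of runs. It also lets one program defeat a forecaster infinitely often, so the forecaster need not be split into infinitely many requirements or sessions.

The rule for choosing outcomes, and the idea of subtracting the two calibration sums, are V'yugin's [12,13]. We replace his separate estimates of these sums by one identity.

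Section 2 contains the definitions. Section 3 treats one step of Oakes' example. The main theorem and a companion result are stated in Section 4 and proved in Section 5. Apart from the existence of a universal machine, the only outside result we use is the strong law of large numbers.

## 2 Randomized forecasting systems

Let $\Xi$ be the set of finite binary sequences, including the empty sequence $\lambda$, and let $l(x)$ be the length of $x$. We write $xy$ for concatenation and $x\sqsubseteq\omega$ if $x$ is a prefix of $\omega$. For $\omega=\omega_1\omega_2\dots$, put $\omega^n=\omega_1\dots\omega_n$.

A *randomized forecasting system* assigns a probability distribution $P_x$ on $[0,1]$ to every $x\in\Xi$. For a fixed infinite sequence $\omega$, the forecasts $p_1,p_2,\dots$ are drawn independently, $p_j$ according to $P_{\omega^{j-1}}$. Their joint distribution is the *overall probability* $Pr$, and $E$ denotes expectation with respect to it.

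Suppose that each $P_{\omega^{j-1}}$ is concentrated on a finite set $D_j\subset[0,1]$. Let $\Delta_j$ be the least distance between distinct points of $D_j$. For a one-point set we take the largest possible value, $\Delta_j=1$. The *level of discreteness* of the system on $\omega$ is
$$\Delta=\liminf_{j\to\infty}\Delta_j .$$

Let $I_0$ and $I_1$ be the indicator functions of $[0,0.5)$ and $[0.5,1]$, and put
$$s(p)=I_0(p)-I_1(p).$$

We use Kolmogorov's strong law of large numbers in the following form: if $X_1,X_2,\dots$ are independent and $|X_j|\le1$, then $\frac1n\sum_{j=1}^n(X_j-EX_j)\to0$ with probability 1.

## 3 One step of Oakes' example

The adversary chooses the outcome 1 when the forecast appears more likely to be below $0.5$ than not, and the outcome 0 otherwise.

**Lemma 1** *Let $P$ be a probability distribution concentrated on a finite set $D\subset[0,1]$ whose distinct points are at least $d$ apart, where $0\le d\le1$. Suppose that $|r-\int s\,dP|\le\kappa$. Put $b=1$ if $r>0$, and $b=0$ otherwise. Then*
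$$\int s(p)(b-p)\,P(dp)\ge \frac d2-\kappa .$$

*Proof.* Choose $c\in[0,1]$ such that $s(p)(c-p)\ge d/2$ for all $p\in D$. If $D$ meets both $[0,0.5)$ and $[0.5,1]$, take the midpoint of the gap between its two parts. If $D\subset[0,0.5)$, take $c=1$, and if $D\subset[0.5,1]$, take $c=0$. Then
$$\int s(p)(b-p)\,P(dp)=\int s(p)(c-p)\,P(dp)+(b-c)\int s\,dP\ \ge\ \frac d2+(b-c)r-\kappa,$$
since $|b-c|\le1$. By the choice of $b$, we have $(b-c)r\ge0$. $\triangle$

## 4 The uniform lower bound

A real function on $\Xi$ is *computable* if some algorithm, given any $x\in\Xi$ and any rational $\kappa>0$, returns a rational number within $\kappa$ of its value at $x$. A randomized forecasting system is *weakly computable* if the function $x\mapsto P_x([0.5,1])$ is computable.

A *probabilistic algorithm* reads fair coin tosses and prints a finite or infinite binary sequence, never erasing what it has printed. In the notation of [12] it is a pair $(L,F)$, where $L$ is the uniform measure and $F$ is the computable operation taking the tosses to the output.

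The main theorem is the following [12, Theorem 2].

**Theorem 1** *Given $\epsilon>0$, one can construct a probabilistic algorithm whose output is, with probability at least $1-\epsilon$, an infinite sequence $\omega$ with the following property. If a weakly computable randomized forecasting system has level of discreteness $\Delta$ on $\omega$, then there is $\nu\in\{0,1\}$ such that, with $Pr$-probability 1,*
$$\limsup_{n\to\infty}\left|\frac1n\sum_{j=1}^n I_\nu(p_j)(\omega_j-p_j)\right|\ge0.25\Delta. \tag{1}$$

The same algorithm also gives V'yugin's bound for selection rules that depend on past outcomes. The next statement contains Theorem 4 of [12], where each $P_x$ is a point mass, and is a version of Theorem 3 of [12].

**Theorem 2** *The sequence $\omega$ in Theorem 1 can be required to have the following property as well. For every randomized forecasting system with computable mean $f(x)=\int p\,P_x(dp)$, there is a computable $\delta:\Xi\to\{0,1\}$ such that, with $Pr$-probability 1,*
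$$\limsup_{n\to\infty}\left|\frac1n\sum_{j=1}^n \delta(\omega^{j-1})(\omega_j-p_j)\right|\ge0.25.$$

## 5 Proofs of Theorems 1 and 2

**Lemma 2** *Given $\epsilon>0$, one can construct a probabilistic algorithm whose output is, with probability at least $1-\epsilon$, an infinite sequence $\omega$ such that, for every total computable $h:\Xi\to\Xi$, we have $x\,h(x)\sqsubseteq\omega$ for infinitely many $x$.*

*Proof.* Let $h_1,h_2,\dots$ be an effective enumeration of the partial computable functions from $\Xi$ to $\Xi$. Fix a positive integer $k$ with $2^{-k}\le\epsilon$.

*Construction.* The variable $x$ holds the output printed so far, and $y_i$ holds the last question put to $h_i$. All these variables are initially $\lambda$.

> FOR $n=1,2,\dots$ and, for each $n$, FOR $i=1,\dots,n$
>
> $\quad$ IF the computation of $h_i(y_i)$ halts within $n$ steps THEN
>
> $\qquad$ set $y_i:=x$ and toss $k+i$ new fair coins;
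>
> $\qquad$ if all show heads, compute $h_i(x)$ with no time limit and set $x:=x\,h_i(x)$.
>
> ENDFOR

Call an execution of the THEN clause a *trial* of $i$, and call the trial *lucky* if all its coins show heads. The algorithm gets stuck only at a lucky trial at which $h_i(x)$ is undefined.

*The algorithm gets stuck with probability at most $\epsilon$.* Let $A_{n,i}$ be the event that $i$ has a trial in round $n$ and $h_i$ is undefined on the current $x$. After such a trial $h_i(y_i)$ is undefined, so $i$ never has another trial. Hence, for fixed $i$, the events $A_{n,i}$ are disjoint. Each $A_{n,i}$ is determined by the tosses made before that trial, so the probability of getting stuck is
$$\sum_{i\ge1}\sum_{n\ge i}2^{-k-i}L(A_{n,i})\le\sum_{i\ge1}2^{-k-i}\le\epsilon .$$

*Almost every other run has the required output.* For any $m$ and $t$, the probability that the trials of $i$ numbered $m+1,\dots,m+t$ all take place and are all unlucky is at most $(1-2^{-k-i})^t$, which tends to 0 as $t\to\infty$. So, outside a null set of runs, every $i$ with infinitely many trials has infinitely many lucky trials.

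Take a run outside this null set that never gets stuck, and let $h_i$ be total. Then $i$ has infinitely many trials, since otherwise $y_i$ would eventually be constant and the IF test would succeed for all large $n$. Therefore $x:=x\,h_i(x)$ is executed infinitely often. Applied to the constant function whose value is the one-bit sequence $0$, this shows that the output $\omega$ is infinite. Applied to an arbitrary total $h_i$, it then gives arbitrarily long $x$ with $x\,h_i(x)\sqsubseteq\omega$. $\triangle$

*Proof of Theorem 1.* Fix any $\omega$ with the property in Lemma 2, and a weakly computable system $P_x$ with level of discreteness $\Delta$ on $\omega$. Since $\int s\,dP_x=1-2P_x([0.5,1])$, we can compute from $x$ a rational number $r(x)$ within $1/(l(x)+1)$ of this integral. Put $b(x)=1$ if $r(x)>0$, and $b(x)=0$ otherwise.

For $x$ of length $m$, let $h(x)=z_1\dots z_{m^2}$, where $z_t=b(xz_1\dots z_{t-1})$. The function $h$ is total and computable. So there are infinitely many $m\ge1$ such that
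$$\omega_j=b(\omega^{j-1})\quad\text{for all } j \text{ with } m<j\le m+m^2. \tag{2}$$
For these $j$, Lemma 1 gives
$$E\big[s(p_j)(\omega_j-p_j)\big]\ge\frac{\Delta_j}{2}-\frac1j. \tag{3}$$
For $j\le m$, the same expectation is at least $-1$. Put
$$\vartheta_{n,\nu}=\frac1n\sum_{j=1}^nI_\nu(p_j)(\omega_j-p_j).$$
For $m$ satisfying (2) and $n=m+m^2$, summation over $j$ yields
$$E\vartheta_{n,0}-E\vartheta_{n,1}\ \ge\ \frac{0.5\,m^2\inf_{j>m}\Delta_j-2m}{m+m^2}.$$
The right side tends to $0.5\Delta$ as $m\to\infty$. Hence $\limsup_n|E\vartheta_{n,\nu}|\ge0.25\Delta$ for some $\nu\in\{0,1\}$, and this $\nu$ does not depend on the random forecasts. By the strong law of large numbers, $\vartheta_{n,\nu}-E\vartheta_{n,\nu}\to0$ with $Pr$-probability 1. This proves (1). $\triangle$

*Proof of Theorem 2.* Take the same $\omega$. Compute a rational $r(x)$ within $1/(l(x)+1)$ of $f(x)$. Put $b(x)=1$ if $r(x)<0.5$, and $b(x)=0$ otherwise. As above, (2) holds for infinitely many $m$, and for the corresponding $j$,
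$$E\big[(2b(\omega^{j-1})-1)(\omega_j-p_j)\big]=|\omega_j-f(\omega^{j-1})|\ge\frac12-\frac1j.$$
Now repeat the argument following (3), with $b(\omega^{j-1})$ and $1-b(\omega^{j-1})$ in place of $I_0(p_j)$ and $I_1(p_j)$, and with 1 in place of $\Delta_j$. It gives the assertion for $\delta=b$ or for $\delta=1-b$. $\triangle$
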